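# Private Client-Side Summaries Nearly Match the Best Shallow Disclosure Policy in Naive Bayes Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized service can ask a user for private attributes one at a time, choosing each question from the earlier answers. A hard limit on the risk of re-identification is a limit $K$ on the number of possible transcripts. We study this problem when the attributes have a bounded number of values and are conditionally independent given the user's intent. We show that, under a standard assumption in parameterized complexity, no efficient algorithm finds a questioning policy with a constant fraction of the optimal information gain. Our main result is that the policy does not have to be found. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm designs a single message, computed on the user's device, that takes at most $K$ values. Its information gain is at most $\varepsilon\ln K$ below that of the best policy with $K$ transcripts and $O(\log K)$ questions on average. The restriction on questions holds automatically if the conditional probabilities of the attributes are bounded away from one. For $K$ above a constant, the message is also $(\ln K)$-locally differentially private, although the competing policy need not be.

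## 1. Introduction

Search engines and other online services predict what a user wants more accurately when they know something about the user. The same knowledge makes the user easier to identify. Krause and Horvitz (2010) cast this tension as an optimization problem. They measure the utility of a set of attributes by its information about the user's intent. They measure its cost by an adversary's chance of guessing who the user is, plus an additive sensitivity. When utility is submodular, cost is supermodular, and their weighted difference is nonnegative, their algorithm achieves about a third of the optimal difference.

Three questions remain after their analysis. First, the guarantee does not apply to a hard limit on identifiability (their Section 2.4). Second, it does not cover attributes chosen dynamically, which they propose as a direction for future work (their Section 9.5.2). Third, they prove submodularity for attributes that are independent given the intent, and supermodularity for attributes that are independent marginally. If both assumptions hold, the utility is additive. Their two theorems therefore do not jointly cover any case of strictly diminishing returns.

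We address these questions together, keeping only conditional independence. The natural goal is an adaptive policy that is nearly optimal under a hard budget. This goal is intractable: it is W[1]-hard to tell whether almost every disclosed bit can be useful or almost none can (Theorem 2.1).

Privacy, however, differs from other problems of information gathering. The user's device already holds all the attributes, and only disclosure has a cost. The device can therefore send a summary in place of answers. We show how to design, in polynomial time, a summary that respects the same budget as the best policy and loses only $\varepsilon$ bits of utility per bit of budget (Theorem 2.2). This assumes attributes with a bounded number of values. It compares against *shallow* policies, which ask $O(\log K)$ questions on average when they have $K$ transcripts. All policies are shallow when no attribute value is nearly certain given the intent.

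The method rests on two observations. The first is that the device can estimate the intent's entire table of attribute likelihoods, with total squared error logarithmic in the number of intents, however many attributes there are. The second concerns a locality-sensitive hash of this estimate. If the user's hash value is rare, it is already about as informative as the budget allows. If it is common, the users who share it lie in a small ball, and a few sampled users suffice to imitate what the unknown policy would have learned.

Section 2 defines the problem and states the results. Section 3 establishes the two observations, and Section 4 gives the algorithm. Sections 5 and 6 cover related work and limitations, and Section 7 concludes. All proofs are in the Appendix.

## 2. Personalization under a Hard Privacy Budget

Fix a request, such as a search query. The intent $X$ takes $m\ge2$ values and has a positive prior $p$. The attributes $V=(V_1,\dots,V_n)$ take values in $\{1,\dots,r\}$ and follow a *naive Bayes model*,
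$$P(x,v)=p(x)\prod_i\theta_i(v_i\mid x).$$
The tables $p$ and $\theta$ are the input. We write $\mathbb E_p f=\sum_xp(x)f(x)$ and measure information in nats. Running times count arithmetic operations, including elementary functions and random sampling.

### 2.1 Utility of Policies and Mechanisms

A *policy* is a decision tree that asks for attributes, each at most once, and then stops. Its transcript $T$ is the leaf reached, and $d_T$ is the number of questions asked. Disclosing a fixed set of attributes is a special case.

A *mechanism* is a conditional distribution $W(z\mid v)$ from which the client draws a message $Z$. The utility of a policy is $I(X;T)$ and that of a mechanism is $I(X;Z)$. In web search, this is the reduction in click entropy.

### 2.2 Cost of Identifiability

Let $Y$ be the user's identity. The *maxprob* cost of Krause and Horvitz (2010) is $\sum_z\max_yP(y,z)$, the probability that an adversary names the user correctly.

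Suppose that $N$ equally likely users have attributes distributed as in the model. The cost of a policy is then its number of leaves of positive probability, divided by $N$. A budget of $K/N$ thus allows $K$ such leaves. A $k$-anonymous policy has at most $N/k$ of them.

A **$(K,c)$-policy** has at most $K$ leaves of positive probability and satisfies $\mathbb E\,d_T\le c\ln K$. Let $\mathrm{OPT}(K,c)$ be the largest utility of such a policy. For example, any policy that asks at most $\ell$ binary questions is a $(2^\ell,2)$-policy.

We hold our mechanisms to a stricter standard. A mechanism is **$K$-private** if $W(z\mid v)\ge1/K$ for every message $z$ and every $v$. This has three immediate consequences, even if the model is wrong:

- There are at most $K$ messages, so the maxprob cost is at most $K/N$.
- For every prior over users, $P(y\mid z)\le K\,P(y)$ for all $y$ and $z$.
- The mechanism is $(\ln K)$-locally differentially private, that is, $W(z\mid v)\le K\,W(z\mid v')$.

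### 2.3 Optimizing the Tradeoff

Good policies are hard to find, even when an almost perfect one exists.

**Theorem 2.1.** *Fix $\varepsilon\in(0,1/2)$ and an integer $C\ge1$. For naive Bayes models with binary attributes, it is W[1]-hard, with parameter $\ell$, to distinguish the following cases:*

1. *Some policy with at most $\ell$ questions has utility at least $(1-\varepsilon)\ell\ln2$.*
2. *Every policy with at most $C\ell$ questions has utility at most $\varepsilon\ell\ln2$.*

*Consequently, fix $c\ge2$ and suppose that W[1] does not have randomized fixed-parameter algorithms. Then no randomized polynomial-time algorithm finds a $(K,c)$-policy of utility at least $\varepsilon\ln K$ whenever $\mathrm{OPT}(K,c)\ge(1-\varepsilon)\ln K$.*

The utility of the best policy can nevertheless be approached efficiently.

**Theorem 2.2.** *Fix $\varepsilon\in(0,1)$, $c\ge1$ and $r\ge2$. There are a constant $K_0$ and a randomized algorithm that, given a naive Bayes model and an integer $K\ge K_0$, outputs a $K$-private mechanism. With probability at least $2/3$, this mechanism satisfies*
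$$I(X;Z)\ \ge\ \mathrm{OPT}(K,c)-\varepsilon\ln K .$$
*Both the algorithm and the mechanism run in time $n^{O(1)}m^{\mathrm{poly}(c,r,1/\varepsilon)}$.*

No message with $K$ values has utility above $\ln K$. Whenever the best policy attains a fixed fraction of this ceiling, the theorem gives a multiplicative guarantee arbitrarily close to one. For noisy attributes, the restriction on depth disappears.

**Corollary 2.3.** *Fix $\varepsilon,\gamma\in(0,1)$ and $r$, and consider naive Bayes models in which every $\theta_i(a\mid x)\le1-\gamma$. For every $K$, a randomized polynomial-time algorithm outputs a mechanism with maxprob cost at most $K/N$. With probability at least $2/3$, its utility is at most $\varepsilon\ln K$ below that of every policy with maxprob cost at most $K/N$.*

## 3. Properties of the Utility-Privacy Tradeoff

Write $b=\ln K$, and fix an accuracy parameter $\delta\in(0,1/2]$. We represent each intent by its smoothed log-likelihoods, and each user by the posterior mean of this representation:
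$$\phi(x)=\Big(\ln\big[(1-\delta)\theta_i(a\mid x)+\delta/r\big]\Big)_{i,a}\in\mathbb R^{nr},\qquad u(v)=\mathbb E[\phi(X)\mid V=v].$$
Norms are Euclidean. The client may be very unsure of $X$, but its error about $\phi(X)$ does not grow with $n$.

**Lemma 3.1.** $\mathbb E\|\phi(X)-u(V)\|^2\le(r/\delta)\ln m$.

In this representation, a transcript acts on the prior through a vector of small norm. An *evidence scheme* consists of a function $T$ of $V$ with at most $K$ values, and vectors $w_t\in\{0,1\}^{nr}$ with $\mathbb E\|w_T\|^2\le cb$. Define
$$Q(t)=\mathbb E_p\,e^{\langle w_t,\phi\rangle},\qquad L_t(x)=\frac{e^{\langle w_t,\phi(x)\rangle}}{Q(t)},\qquad \Lambda=\mathbb E\ln L_T(X).$$
The *score* $\Lambda$ is the gain in log-likelihood of a service that replaces $p$ by $pL_t$ on receiving $t$.

**Lemma 3.2.** *Every $(K,c)$-policy gives an evidence scheme with $\Lambda\ge I(X;T)-2\delta cb$. Every evidence scheme satisfies $\Lambda\le b$ and $\mathbb E(\ln L_T(X)-b)_+\le1$.*

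We next group users by a hash. Set
$$\Delta^2=r\delta^{-3}\ln m,\qquad M=\lceil6b\rceil,\qquad \alpha=\delta\ln(e^2/\delta).$$
Independently for $l=1,\dots,M$, draw a standard Gaussian vector $g_l$ and a uniform $\omega_l\in[0,2)$. Define $h:\mathbb R^{nr}\to\{0,1\}^M$ by
$$h_l(y)=\big\lfloor\langle g_l,y\rangle/\Delta+\omega_l\big\rfloor\bmod 2 .$$
The user's *cell* is $J(v)=h(u(v))$.

For $j\in\{0,1\}^M$, let $\kappa_j(x)$ be the probability of obtaining $j$ from $h(\phi(x))$ by flipping each bit independently with probability $\delta$. Thus $\sum_j\kappa_j(x)=1$. Call $j$ *heavy* if $\mathbb E_p\kappa_j>1/K$, and *light* otherwise. Fewer than $K$ cells are heavy.

**Lemma 3.3.** *With probability at least $9/10$ over $h$, there is a set $\mathcal B$ of attribute vectors such that:*

*(a) $\mathbb E[-\ln\kappa_{J(V)}(X)]+b\,P(V\in\mathcal B)\le60\alpha b+21$;*

*(b) if $v,v'\notin\mathcal B$ lie in the same heavy cell, then $\|u(v)-u(v')\|\le2\Delta$.*

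Part (a) says that the cell is nearly a function of the intent. Part (b) says that heavy cells have squared diameter $O(\log m)$.

## 4. Optimization Algorithm

Sending the cell along with other information could exceed the budget by a power of $K$. We avoid this by letting several predictions share one message, each paying for a fraction of it.

### 4.1 Sharing Messages among Predictions

An *item* is a positive function $F$ on intents whose *weight* $\mathbb E_pF$ is at most one. For a finite set $\mathcal F$ of items, let
$$s(F,v)=\mathbb E[\ln F(X)\mid V=v],\qquad \Phi(\mathcal F)=\mathbb E\max\Big\{0,\ \max_{F\in\mathcal F}s(F,V)\Big\}.$$
As an average of maxima, $\Phi$ is nondecreasing and submodular, and $\Phi(\emptyset)=0$.

**Lemma 4.1.** *Given items $\mathcal F$ of total weight $w$ and an integer $K'\ge1$, one can efficiently construct a deterministic mechanism with at most $K'$ messages and utility at least*
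$$\Phi(\mathcal F)-\ln\big(1+(w+1)/K'\big).$$

It therefore suffices to maximize a submodular function under an additive budget, provided that we can list suitable items.

### 4.2 Generating Candidates

Set
$$\eta^2=\delta^2b/c,\qquad \tau=\lceil8\Delta^2/\eta^2\rceil,\qquad A_j(w)=\ln\mathbb E_p\big[\kappa_je^{\langle w,\phi\rangle}\big].$$
The *pool* $\mathcal P$ contains two kinds of items.

*Light cells.* For each light $j$, include $K\kappa_j$.

*Heavy cells.* Draw $\lceil2K^{3\tau}\ln(10K^2)\rceil$ tuples, each of $\tau$ independent attribute vectors from the model. For each tuple, let $\bar u$ be the average of $u$ over its members. For each heavy $j$ and each $d\in\{0,\dots,nr\}$, find $\hat w$ that solves the concave problem
$$\max_{\|w\|^2\le d}\ \langle w,\bar u\rangle-A_j(w) \tag{4.1}$$
to additive error one. For each $y\in\{1/K,2/K,\dots,1\}$, include the item of weight $y$
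$$F(x)=y\,\kappa_j(x)\exp\big(\langle\hat w,\phi(x)\rangle-A_j(\hat w)\big). \tag{4.2}$$

Because $\Delta^2=O(\log m)$, the number of tuples is polynomial in $K$ and $m$:
$$K^{3\tau}\le K^3\,m^{24cr/\delta^5}. \tag{4.3}$$

**Lemma 4.2.** *Fix an evidence scheme of score $\Lambda$ and a hash satisfying Lemma 3.3. With probability at least $9/10$, the pool contains a set $\mathcal F^*$ of total weight at most $3K$ with*
$$\Phi(\mathcal F^*)\ge\Lambda-(60\alpha+2\delta)b-24 .$$

### 4.3 Selecting and Releasing a Message

> **Input:** A naive Bayes model, parameters $c,\delta$, and a budget $K\ge1/\delta$.
>
> 1. Draw the hash and build the pool $\mathcal P$.
> 2. Let $B=b+nr\ln(r/\delta)$. Draw $\lceil B^2(|\mathcal P|+3)\rceil$ fresh attribute vectors, and let $\hat\Phi$ be the empirical version of $\Phi$.
> 3. Starting from $\mathcal F=\emptyset$, repeatedly add the item with the largest increase in $\hat\Phi$ per unit weight. Stop when the total weight reaches $3K\ln(1/\delta)$ or the pool is exhausted.
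> 4. Apply Lemma 4.1 with $K'=\lfloor\delta K\rfloor$ to obtain a message $Z_0\in\{1,\dots,K'\}$.
>
> **Output:** The mechanism that sends a uniform element of $\{1,\dots,K'\}$ with probability $K'/K$, and sends $Z_0$ otherwise.
>
> **Algorithm 1:** Designing a private summary.

**Theorem 4.3.** *Algorithm 1 outputs a $K$-private mechanism. Let $\Lambda$ be the largest score of an evidence scheme. With probability at least $7/10$,*
$$I(X;Z)\ge\Lambda-(60\alpha+4\delta)b-27-2\ln(2/\delta).$$

Theorem 2.2 follows by choosing $\delta$ small. Theorem 4.3 is more general, since an evidence scheme need not come from a tree. For example, the user could inspect all attributes before choosing which to disclose, with the service taking them at face value in the smoothed model.

## 5. Related Work

### 5.1 Value of Information

Krause and Guestrin (2005) proved that information gain is submodular in naive Bayes models. This is the property behind Lemma 3.1.

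The closest guarantee for adaptive policies is due to Chen, Hassani, Karbasi, and Krause (2015). They show that greedy questioning approaches the optimum when it may ask more questions, by a factor that is logarithmic in $m$ and depends on a separability parameter. Such a factor is expensive for privacy, because it enters the exponent of the bound on the number of transcripts. Gan, Jia, and Li (2021) and Jia, Navidi, Nagarajan, and Ravi (2023) approximate the cost of identifying a hypothesis from noisy tests. All these algorithms output policies.

### 5.2 Design of Privacy Mechanisms

Compressing one variable while preserving information about another is the information bottleneck problem (Tishby, Pereira, & Bialek, 1999). Bruno and Vaccaro (2026) prove that it is NP-hard. Kairouz, Oh, and Viswanath (2016) compute optimal locally private mechanisms by a linear program whose size is exponential in the input alphabet. Here that alphabet itself has size $r^n$. We know of no earlier polynomial-time guarantee comparable to Theorem 2.2.

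### 5.3 Techniques

Several ingredients are borrowed:

- The hash follows Datar, Immorlica, Indyk, and Mirrokni (2004) and Boufounos (2012).
- Estimating a cluster mean from a small sample is Maurey's argument, used for clustering by Inaba, Katoh, and Imai (1994).
- Maximizing $\Phi$ is a segmentation problem (Kleinberg, Papadimitriou, & Raghavan, 2004), and the greedy analysis is standard (Wolsey, 1982).
- Lemma 4.1 uses the variational bound of Barber and Agakov (2003). The final step is randomized response (Warner, 1965).

Our hardness proof adapts reductions from coding problems to learning parities and decision trees (Bhattacharyya, Gadekar, Ghoshal, & Saket, 2016; Koch, Strassle, & Tan, 2024). Its key that unlocks informative questions resembles the bad example for greedy selection of Chen et al. (2015). Avoiding hardness by enlarging the class of outputs goes back to Pitt and Valiant (1988).

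## 6. Discussion

The algorithm runs on the server and needs only the model. The attributes stay on the client, which sends one message per request. If several requests can be linked, their differential privacy parameters add.

The result has four limitations.

1. The error is additive, so the utility bound says nothing when $\mathrm{OPT}(K,c)\le\varepsilon\ln K$.
2. We do not compete with all mechanisms, or with deep policies that ask many questions whose answers are nearly certain.
3. We control identifiability but not the additive sensitivities of Krause and Horvitz (2010). An attribute that must not influence the message has to be removed from the model beforehand.
4. The constant $K_0$ and the exponent of the running time are far too large for practical use.

## 7. Conclusions

We studied adaptive disclosure under a hard identifiability budget in naive Bayes models with bounded attribute alphabets. Approximating the best shallow policy by another such policy is W[1]-hard. A client-side summary can be designed in polynomial time that respects the same budget and loses at most $\varepsilon\ln K$ in utility. For large budgets it is also locally differentially private. Whether the restriction on depth can be removed for arbitrary conditional probabilities remains open.

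## Appendix A. Proofs

Attribute vectors of probability zero play no role in utility, and we assign them an arbitrary value of $Z_0$.

*Proof of Theorem 2.1.* We use two published results.

- For every constant $g$, the following problem is W[1]-hard with parameter $k$ (Bhattacharyya et al., 2021). Given $a_1,\dots,a_{n'},y\in\mathbb F_2^D$, distinguish the case that $y$ is a sum of at most $k$ of the $a_i$ from the case that it is not a sum of at most $gk$ of them.
- In time $\mathrm{poly}(D/\beta)$ one can construct a multiset $\Xi\subseteq\mathbb F_2^D$ with $|\mathbb E_{\xi\in\Xi}(-1)^{\langle\xi,a\rangle}|\le\beta$ for all $a\ne0$ (Naor & Naor, 1993).

We may assume that $\varepsilon$ is rational. Set
$$\zeta=\frac{\varepsilon}{5C},\quad q=\lceil\log_2(1/\zeta)\rceil,\quad \ell=k\Big\lceil\frac{8q}{\zeta\varepsilon^2}\Big\rceil,\quad g=\frac{C\ell}{k},\quad \beta=\zeta2^{-C\ell}.$$
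Both $q$ and $g$ are constants. The intent $X=(\xi_1,\dots,\xi_q,\rho)$ is uniform on $\Xi^q\times\{0,1\}^\ell$. Its *key* is $j^*=(\langle\xi_s,y\rangle)_{s\le q}$. There are two kinds of attributes, all independent given $X$.

- For each $s$, $i$ and $\sigma\in\mathbb F_2$, there are $\ell$ *probes*. If $\langle\xi_s,a_i\rangle=\sigma$, each equals 1 with probability $\zeta$. Otherwise each equals 0.
- For each $j\in\mathbb F_2^q$ and $l\le\ell$, there is one *payload*. It equals $\rho_l$ if $j=j^*$, and is a fair coin otherwise.

The model can be built in time $f(k)\,\mathrm{poly}(n',D)$ for a computable function $f$.

Suppose that $y$ is a sum of at most $k$ of the $a_i$. For each of these vectors and each $s$, ask fresh probes for both values of $\sigma$ until one equals 1. This determines the key. With unlimited probes, it would take at most $2qk/\zeta$ questions in expectation. By Markov's inequality, it finishes within $\varepsilon\ell/2$ questions with probability at least $1-\varepsilon/2$. Spend the remaining questions on payloads of the correct key. Since $\rho$ is independent of the probes,
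$$I(X;T)\ge I(\rho;T)\ge(1-\varepsilon/2)^2\ell\ln2\ge(1-\varepsilon)\ell\ln2 .$$

Now suppose that $y$ is not a sum of at most $C\ell$ of the $a_i$. Consider a policy with at most $C\ell$ questions. Let $P_0$ be the law of its transcript when probes are independent Bernoulli$(\zeta)$ variables and payloads are independent fair coins. Then
$$I(X;T)\le\mathbb E\,\mathrm{KL}\big(P(\cdot\mid X)\,\|\,P_0\big).$$
In the chain rule for this divergence, a probe contributes at most $-\ln(1-\zeta)\le3\zeta\ln2$. A payload contributes $\ln2$ if its key is correct, and zero otherwise. It suffices to show that each step asks a payload of the correct key with probability at most $2\zeta$. The utility is then at most $5\zeta C\ell\ln2=\varepsilon\ell\ln2$.

Given $\xi_1,\dots,\xi_q$, the payloads are independent fair coins, independent also of the probes, because each $\rho_l$ is used once. A probe can be simulated by reading one bit $\langle\xi_s,a_i\rangle$. After fixing the coins of this simulation, the key asked at a given step, if any, is computed by a decision tree of depth at most $C\ell$ in these bits.

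Take a leaf $E$ of this tree, with output $j$, and expand the indicator of $E\cap\{j^*=j\}$ as an average of signed characters. The terms that use no bit of the key contribute $2^{-q}P(E)$ to its expectation. Every other term involves, for some $s$, the character of $\xi_s$ indexed by $y$ plus at most $C\ell$ of the $a_i$. That index is nonzero and the $\xi_s$ are independent, so the term has expectation at most $\beta$ in absolute value. Hence
$$P(E,\ j^*=j)\le2^{-q}P(E)+\beta .$$
Summing over at most $2^{C\ell}$ leaves gives the bound $2\zeta$.

For the consequence, apply the first part with $\varepsilon/3$ and $C=\lceil3c/\varepsilon\rceil$, and put $K=2^\ell$. A $(K,c)$-policy asks more than $C\ell$ questions with probability at most $\varepsilon/3$. Truncating it there gives a transcript $T'$ and loses utility at most $H(T\mid T')\le(\varepsilon/3)\ln K$. Run the supposed algorithm, truncate its output, and evaluate the utility. It is at least $(2\varepsilon/3)\ln K$ in the first case, when the algorithm succeeds, and at most $(\varepsilon/3)\ln K$ in the second. $\square$

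*Proof of Lemma 3.1.* Let $V_{-i}$ denote all attributes except $V_i$, and put $q_i(a)=P(V_i=a\mid V_{-i})$. The function $f(s)=\ln((1-\delta)s^2+\delta/r)$ has $|f'|\le\sqrt{r/\delta}$, by the inequality of arithmetic and geometric means.

Estimate $\phi_{i,a}(X)=f(\sqrt{\theta_i(a\mid X)})$ by $f(\sqrt{q_i(a)})$, which is a function of $V$. The posterior mean has no larger squared error. Since $\sum_a(\sqrt{\mu(a)}-\sqrt{\nu(a)})^2\le\mathrm{KL}(\mu\|\nu)$,
$$\mathbb E\|\phi(X)-u(V)\|^2\le\frac r\delta\sum_i\mathbb E\,\mathrm{KL}\big(\theta_i(\cdot\mid X)\,\|\,q_i\big)=\frac r\delta\sum_iI(X;V_i\mid V_{-i}).$$
By conditional independence,
$$I(X;V_i\mid V_{-i})=H(V_i\mid V_{-i})-H(V_i\mid X)\le H(V_i\mid V_{<i})-H(V_i\mid X).$$
The right-hand sides sum to $I(X;V)\le\ln m$. $\square$

*Proof of Lemma 3.2.* For a leaf $t$, let $w_t$ indicate the attribute-value pairs on its path. Then $\|w_t\|^2=d_t$. Since $\ln(1-\delta)\ge-2\delta$,
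$$\langle w_t,\phi(x)\rangle\ge\ln P(t\mid x)-2\delta d_t .$$
The numbers $Q(t)$ are probabilities of disjoint events in the smoothed model. They sum to at most one, so $-\mathbb E\ln Q(T)\ge H(T)$. Therefore $\Lambda\ge H(T)-H(T\mid X)-2\delta cb$.

For any evidence scheme, $\mathbb EL_T(X)\le\sum_t\mathbb E_pL_t\le K$. Jensen's inequality gives $\Lambda\le b$. The last claim follows from $(\ln z)_+\le z$ with $z=L_T(X)/K$. $\square$

*Proof of Lemma 3.3.* Fix points $y,y'$ at distance $\varrho$, and put $s=\langle g_l,y-y'\rangle/\Delta$. Given $g_l$, the probability that $h_l(y)\ne h_l(y')$ is $\operatorname{dist}(s,2\mathbb Z)$. This lies between $(1-\cos\pi s)/\pi$ and $|s|$. Since $s$ is a centered Gaussian of variance $\varrho^2/\Delta^2$,
$$\frac{1-e^{-\pi^2\varrho^2/(2\Delta^2)}}{\pi}\le P\big(h_l(y)\ne h_l(y')\big)\le\frac\varrho\Delta. \tag{A.1}$$

By Lemma 3.1, $\mathbb E\|\phi(X)-u(V)\|\le\delta\Delta$. Thus $h(\phi(X))$ and $J(V)$ differ in at most $\delta M$ bits on average. Averaging also over $h$,
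$$\mathbb E[-\ln\kappa_{J(V)}(X)]\le\delta M\ln(1/\delta)+2\delta M=\alpha M. \tag{A.2}$$

Call $x$ *far* from $v$ if $\|\phi(x)-u(v)\|>\Delta$. For such a pair, each bit differs with probability at least $0.3$, by (A.1). The bits are independent, so
$$\mathbb E_h\kappa_{J(v)}(x)\le\big(0.7(1-\delta)+0.3\delta\big)^M\le0.7^M\le K^{-2}.$$
Let $\mathcal B$ contain the vectors $v$ with
$$\sum_{x\text{ far from }v}p(x)\kappa_{J(v)}(x)\ge\frac1{2K}.$$
Markov's inequality gives $\mathbb E_hP(V\in\mathcal B)\le2/K$. With (A.2), the left side of (a) has mean at most $\alpha M+2b/K\le6\alpha b+2.1$ over $h$. It is nonnegative, so (a) holds with probability at least $9/10$.

For (b), let $v,v'\notin\mathcal B$ lie in a heavy cell $j$. The intents far from $v$ or from $v'$ contribute less than $1/K$ to $\mathbb E_p\kappa_j$. Some $x$ is therefore far from neither, and the triangle inequality applies. $\square$

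*Proof of Lemma 4.1.* Add the constant item $1$ to $\mathcal F$. Place the items in $K'$ bins, always choosing a bin of least current weight. Each item weighs at most one, so each bin ends with weight at most $1+(w+1)/K'$. The client finds an item maximizing $s(F,v)$ and sends the index $Z_0$ of its bin.

For a nonempty bin $z$, let $G_z$ be the sum of its items. Then $pG_z/\mathbb E_pG_z$ is a distribution on intents. Its divergence from the true posterior is nonnegative, which gives
$$I(X;Z_0)\ge\mathbb E\ln G_{Z_0}(X)-\mathbb E\ln\big(\mathbb E_pG_{Z_0}\big).$$
The first term is at least $\Phi(\mathcal F)$, because $G_{Z_0}$ dominates the chosen item. The second is at most the logarithm of the largest bin weight. $\square$

*Proof of Lemma 4.2.* Define
$$\sigma(v)=\langle w_{T(v)},u(v)\rangle-\ln Q(T(v)),\qquad \chi(v)=\mathbb E[\ln\kappa_{J(v)}(X)\mid V=v]\le0,$$
and let $\bar\sigma=\min\{\sigma,b\}$. Since $\sigma(V)=\mathbb E[\ln L_T(X)\mid V]$, Lemma 3.2 and Jensen's inequality give $\mathbb E\bar\sigma\ge\Lambda-1$.

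For each $t$ and each heavy $j$, define the *class*
$$\Gamma_{tj}=\{v\notin\mathcal B:\ T(v)=t,\ J(v)=j\}.$$
There are at most $K^2$ classes. Call a class *large* if it has probability at least $K^{-3}$. The other classes have total probability at most $1/K$.

*Sampling.* Let $u_{tj}$ be the mean of $u(V)$ on a large class. A tuple lies entirely in this class with probability at least $K^{-3\tau}$. Conditioned on that event, its members are independent samples from the class, and Lemma 3.3(b) gives
$$\mathbb E\|\bar u-u_{tj}\|^2\le4\Delta^2/\tau\le\eta^2/2 .$$
Each tuple therefore satisfies $\|\bar u-u_{tj}\|\le\eta$ with probability at least $K^{-3\tau}/2$. By a union bound, with probability at least $9/10$ every large class has such a tuple. Assume that this happens.

*The set $\mathcal F^*$.* Include all items of light cells. Their total weight is at most $K\sum_j\mathbb E_p\kappa_j=K$.

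For a large class $\Gamma_{tj}$, put
$$y_{tj}=\mathbb E_p[\kappa_jL_t]=e^{A_j(w_t)}/Q(t)\in(0,1].$$
Include the item $F_{tj}$ of the form (4.2) built from the class's tuple, with $d=\|w_t\|^2$ and with $y$ equal to $y_{tj}$ rounded up to a multiple of $1/K$. For each $t$ we have $\sum_jy_{tj}\le1$, and rounding adds at most $K^2/K$ in total. Hence $\mathcal F^*$ has weight at most $3K$.

*Its value.* We divide the users into three groups.

1. If $j=J(v)$ is light, then $s(K\kappa_j,v)=b+\chi(v)\ge\bar\sigma(v)+\chi(v)$.

2. Consider a large class. The vector $w_t$ is feasible in (4.1). Replacing $\bar u$ by $u_{tj}$ changes the objective by at most $\eta\|w_t\|$ at every feasible point. Hence
$$\langle\hat w,u_{tj}\rangle-A_j(\hat w)\ge\langle w_t,u_{tj}\rangle-A_j(w_t)-2\eta\|w_t\|-1 .$$
Together with $\ln y\ge A_j(w_t)-\ln Q(t)$, this gives
$$\mathbb E[s(F_{tj},V)\mid\Gamma_{tj}]\ge\mathbb E[\sigma+\chi\mid\Gamma_{tj}]-2\eta\|w_t\|-1 .$$

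3. The remaining users have probability at most $P(V\in\mathcal B)+1/K$. Each contributes at least $0\ge\bar\sigma+\chi-b$ to $\Phi$.

Summing over the groups and using $\sigma\ge\bar\sigma$,
$$\Phi(\mathcal F^*)\ge\mathbb E\bar\sigma+\mathbb E\chi-bP(V\in\mathcal B)-b/K-2\eta\,\mathbb E\|w_T\|-1 .$$
Finally, $2\eta\,\mathbb E\|w_T\|\le2\eta\sqrt{cb}=2\delta b$ and $b/K\le1$. Lemma 3.3(a) completes the proof. $\square$

*Proof of Theorem 4.3.* For every $v$, each message has probability at least $(K'/K)/K'=1/K$. The mechanism is therefore $K$-private.

Every item in the pool satisfies $\ln F\le B$. This is clear for light cells. For heavy cells, use $A_j(\hat w)\ge-b+\min_x\langle\hat w,\phi(x)\rangle$ and $\|\hat w\|\le\sqrt{nr}$, together with the fact that all coordinates of $\phi$ lie in $[-\ln(r/\delta),0]$.

Thus $\hat\Phi(\mathcal F)$ is an average of independent variables in $[0,B]$. Apply Hoeffding's inequality and a union bound over the $2^{|\mathcal P|}$ subsets of the pool. With probability at least $9/10$, we have $|\hat\Phi-\Phi|\le1$ on all of them. This event and those of Lemmas 3.3 and 4.2 hold together with probability at least $7/10$.

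By submodularity, a greedy step that adds weight $y$ closes at least a fraction $y/(3K)$ of any remaining gap to $\hat\Phi(\mathcal F^*)$. At termination, $\hat\Phi(\mathcal F)\ge(1-\delta)\hat\Phi(\mathcal F^*)$. Since $\Lambda\le b$, Lemma 4.2 gives
$$\Phi(\mathcal F)\ge\Lambda-(60\alpha+3\delta)b-26 .$$
The selected weight is at most $3K\ln(1/\delta)+1$, and $K'\ge\delta K/2$. The loss in Lemma 4.1 is therefore at most
$$\ln\big(5+6\delta^{-1}\ln(1/\delta)\big)\le2\ln(2/\delta).$$

Let $E$ indicate whether the output is replaced by a uniform message. It is independent of $(X,V)$, and $I(X;Z_0)\le b$. Hence
$$I(X;Z)\ge I(X;Z\mid E)-H(E)\ge(1-\delta)I(X;Z_0)-1\ge I(X;Z_0)-\delta b-1 .$$
Combining the three displays proves the bound. $\square$

*Proof of Theorem 2.2.* If $\varepsilon b\ge\ln m$, a constant message suffices, since $\mathrm{OPT}(K,c)\le\ln m$. Assume therefore that $K<m^{1/\varepsilon}$.

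Choose $\delta$ with $1/\delta=\mathrm{poly}(c,1/\varepsilon)$ and $60\alpha+(2c+4)\delta\le\varepsilon/2$. Define $K_0$ by
$$\ln K_0=(2/\varepsilon)\big(27+2\ln(2/\delta)\big).$$
In particular, $K_0\ge1/\delta$. Lemma 3.2 and Theorem 4.3 now give the stated utility and privacy.

There are $2^M\le2K^5$ cells. By (4.3), the pool has size $n^{O(1)}m^{\mathrm{poly}(c,r,1/\varepsilon)}$. Problem (4.1) is concave on a ball of radius at most $\sqrt{nr}$, and its gradient has norm at most $\sqrt{nr}\ln(r/\delta)$. Projected gradient ascent therefore solves it to error one in polynomially many steps. Posteriors, weights and scores are sums over the $m$ intents. The remaining steps, including the client's, take time polynomial in $n$, $m$ and the size of the pool. $\square$

*Proof of Corollary 2.3.* Every leaf satisfies $P(t\mid x)\le(1-\gamma)^{d_t}$. A policy with at most $K$ leaves of positive probability therefore has
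$$\gamma\,\mathbb E\,d_T\le H(T\mid X)\le\ln K .$$
It is a $(K,1/\gamma)$-policy, and Theorem 2.2 applies when $K\ge K_0$.

For $K<K_0$, we may omit questions that have only one possible answer. An optimal policy then has fewer than $K_0$ internal nodes, and exhaustive search finds it in polynomial time. $\square$

## References

Barber, D., & Agakov, F. (2003). The IM algorithm: A variational approach to information maximization. *NIPS*.

Bhattacharyya, A., Bonnet, É., Egri, L., Ghoshal, S., Karthik C. S., Lin, B., Manurangsi, P., & Marx, D. (2021). Parameterized intractability of Even Set and Shortest Vector Problem. *Journal of the ACM, 68*(3).

Bhattacharyya, A., Gadekar, A., Ghoshal, S., & Saket, R. (2016). On the hardness of learning sparse parities. *ESA*.

Boufounos, P. (2012). Universal rate-efficient scalar quantization. *IEEE Transactions on Information Theory, 58*(3).

Bruno, R., & Vaccaro, U. (2026). The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272.

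Chen, Y., Hassani, S. H., Karbasi, A., & Krause, A. (2015). Sequential information maximization: When is greedy near-optimal? *COLT*.

Datar, M., Immorlica, N., Indyk, P., & Mirrokni, V. (2004). Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*.

Gan, K., Jia, S., & Li, A. (2021). Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*.

Inaba, M., Katoh, N., & Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*.

Jia, S., Navidi, F., Nagarajan, V., & Ravi, R. (2023). Optimal decision tree and adaptive submodular ranking with noisy outcomes. arXiv:2312.15357.

Kairouz, P., Oh, S., & Viswanath, P. (2016). Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research, 17*.

Kleinberg, J., Papadimitriou, C., & Raghavan, P. (2004). Segmentation problems. *Journal of the ACM, 51*(2).

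Koch, C., Strassle, C., & Tan, L.-Y. (2024). Fast decision tree learning solves hard coding-theoretic problems. *FOCS*.

Krause, A., & Guestrin, C. (2005). Near-optimal nonmyopic value of information in graphical models. *UAI*.

Krause, A., & Horvitz, E. (2010). A utility-theoretic approach to privacy in online services. *Journal of Artificial Intelligence Research, 39*.

Naor, J., & Naor, M. (1993). Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing, 22*(4).

Pitt, L., & Valiant, L. (1988). Computational limitations on learning from examples. *Journal of the ACM, 35*(4).

Tishby, N., Pereira, F., & Bialek, W. (1999). The information bottleneck method. *Allerton Conference*.

Warner, S. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association, 60*.

Wolsey, L. (1982). Maximising real-valued submodular functions: Primal and dual heuristics for location problems. *Mathematics of Operations Research, 7*(3).
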